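# Mixing Circular Processes Attain Every Continuous Spectral Density That Is Positive on More Than Half of the Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which autocorrelation structures a stationary sequence of angles $\Theta_t$ can have. We prove that every lower semicontinuous probability density that is positive on more than half of the frequency circle is exactly the spectral density of $e^{\mathrm i\Theta_t}$ for some mixing process with uniform marginals. The set of positivity may have any shape, so the result covers all ARMA and fractional ARMA spectra as well as spectra with gaps. The fraction one half is optimal, since no density supported in a half circle is attained by a mixing process. The proof combines the Fourier uncertainty principle for prime periods, a topological connectivity theorem for periodic sequences of angles, and a renewal construction.

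**keywords:** circular statistics, mixing, spectral density, stationary process, time-series analysis, unimodular sequence

## 1 Introduction

Circular statistics deals with observations that are angles, such as wind directions, headings of animals and phases of oscillators. A general account is given by Mardia and Jupp (2000). When such observations are recorded over time, their serial dependence is usually summarized by an autocorrelation function or a spectrum.

Several models are available for this purpose. Breckling (1989) and Fisher and Lee (1994) studied wrapped and linked versions of real-valued processes. Wehrly and Johnson (1980) introduced a Markov process on the circle, whose autocorrelations were computed by Holzmann et al. (2006) and Abe et al. (2017). Ogata and Shiohama (2023) extended it to higher orders through mixture transition distributions (MTD). They showed that, when the binding density has mean direction zero, its autocorrelations and spectrum are built from those of real autoregressions.

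These works start from a model and compute its second-order structure. They leave open which structures are possible at all. On the real line, every even spectral density belongs to a mixing Gaussian process. On the circle, Borichev, Sodin and Weiss (2017) observed that every spectrum is attained by a rotation with random speed, but this process is not ergodic unless the speed is constant. Using a theorem of Eremenko and Ostrovskii (2007), they proved that an ergodic circular process with spectrum in an arc shorter than $\pi$ is a rigid rotation, and they asked what other restrictions exist. In signal processing, concatenated sinusoids are used to produce a single signal with prescribed limiting autocovariances (Müller, Rojas and Goodwin, 2012), and random frequency modulation is used to approximate a given spectrum (Callegari, 2014). We know of no earlier construction of a mixing circular process whose spectrum omits an interval.

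In this paper we show that, for lower semicontinuous densities, there are no restrictions once more than half of the frequencies are present. The main difficulty is that the process must pass from one frequency band to another while keeping modulus one and putting no power between the bands. We prove that such passages exist by studying sequences of prime period. One step adapts Haagerup's (2008) proof that there are finitely many cyclic $p$-roots. Another follows the method of Conner and Floyd (1964) for relating the fixed points of a periodic map. Topological methods of a different kind were applied to unimodular vectors by Benoist (2024).

Section 2 states the main results and gives examples. Section 3 presents the connectivity theorem for periodic sequences. Section 4 introduces the renewal model that attains a given spectrum, and Section 5 concludes. The proofs are collected in Appendix A.

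## 2 Spectral Structures for Circular Processes

### 2.1 Circular autocorrelation and spectral density

Let $\Pi=\mathbb R/2\pi\mathbb Z$. A *circular process* is a strictly stationary sequence $\{\Theta_t\}_{t\in\mathbb Z}$ in $\Pi$. Put $Z_t=e^{\mathrm i\Theta_t}$. The process has *spectral density* $f$ if
$$c_k:=\mathbb E(Z_{t+k}\bar Z_t)=\int_\Pi e^{\mathrm ik\omega}f(\omega)\,d\omega\qquad(k\in\mathbb Z).$$
Let $S$ be the shift, $(Sx)_t=x_{t+1}$. The process is *mixing* if $P(E\cap S^{-k}E')\to P(E)P(E')$ for all events $E,E'$ determined by it. It is *rotation invariant* if adding a constant to all angles preserves its law.

A rotation invariant process has uniform marginals. The matrices $\Gamma_k=\mathbb E(\boldsymbol U_{t+k}\boldsymbol U_t^T)$, where $\boldsymbol U_t=(\cos\Theta_t,\sin\Theta_t)^T$, are then
$$\Gamma_k=\frac12\begin{pmatrix}\operatorname{Re}c_k&-\operatorname{Im}c_k\\ \operatorname{Im}c_k&\operatorname{Re}c_k\end{pmatrix}.$$
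Hence the circular autocorrelation function $\det\Gamma_k/\det\Gamma_0$ equals $|c_k|^2$. The Fourier transform of $\det\Gamma_k$, which is the spectrum studied by Ogata and Shiohama (2023), equals $\frac14\int f(\lambda)f(\lambda-\omega)\,d\lambda$. Thus $f$ determines all of these quantities.

### 2.2 Attainable spectral densities

**Assumption 1.**

(a) $f:\Pi\to[0,\infty]$ is a lower semicontinuous probability density.

(b) The open set $O=\{f>0\}$ has Lebesgue measure greater than $\pi$.

A density that is continuous at almost every point satisfies (a) after a change on a null set: replace it by its lower semicontinuous envelope.

**Theorem 1.** *Under Assumption 1, there is a mixing, rotation invariant circular process whose spectral density is $f$.*

The constant $\pi$ cannot be lowered, and the inequality in (b) must be strict.

**Theorem 2.** *Let $I\subset\Pi$ be a closed arc of length $\pi$ and let $q\ge1$ be an integer. No mixing circular process has a spectral density that vanishes outside $\{\omega:q\omega\in I\}$.*

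Theorem 2 is an endpoint version of the result of Borichev, Sodin and Weiss. For spectra on a single band, the two theorems give a complete answer.

**Corollary 1.** *Let $f$ satisfy Assumption 1(a), and suppose that $\{f>0\}$ is an arc up to a null set. Then $f$ is the spectral density of a mixing circular process if and only if the arc is longer than $\pi$.*

**Remark 1** (MTD-AR case). When all signs are $+1$ and the binding density has mean direction zero, the MTD model satisfies $c_k=\rho_1\sum_ia_ic_{k-i}$ for $k\ge1$, where the $a_i$ are the mixture weights and $0<\rho_1<1$. It therefore yields autoregressive spectra with nonnegative coefficients.

**Remark 2** (ARMA and long-memory cases). A purely nondeterministic stationary series has a spectral density that is positive almost everywhere. If that density is also continuous almost everywhere, Theorem 1 gives a mixing circular process with the same autocorrelations at every lag. This applies to all stationary ARMA and fractional ARMA models, invertible or not.

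**Remark 3** (Band-limited case). For $0<a\le\pi$, the sequence $c_k=\sin(ak)/(ak)$ belongs to a mixing circular process exactly when $a>\pi/2$.

## 3 Periodic Patterns on a Circle

Let $p=2n+1$ be prime and put $\delta=2\pi/p$. We write a $p$-periodic sequence as $v_t=\sum_{j\in\mathbb Z_p}\hat v_je^{\mathrm ij\delta t}$. For $D\subset\mathbb Z_p$, let $V_D$ be the space of those $v$ with $\hat v$ supported in $D$. Define $(Tv)_t=e^{-\mathrm i\delta t}v_t$, so that $\widehat{(Tv)}_j=\hat v_{j+1}$. A *pattern* is a $p$-periodic sequence with $|v_t|=1$. The $k$th *tone* is the pattern $(e^{\mathrm ik\delta t})_t$.

Fix sets $A\subset J\subset\mathbb Z_p$ and put $B=\mathbb Z_p\setminus A$. A pattern $v$ is *regular* if the map
$$V_A\to\mathbb R^p,\qquad w\mapsto\big(\operatorname{Re}(\bar v_tw_t)\big)_{t\in\mathbb Z_p}$$
is onto. At a regular pattern, small errors in the modulus can be corrected using frequencies in $A$ only.

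Let $\Sigma$ be the smallest set of patterns that contains the tones and the nonregular patterns of all the spaces $V_{A\cup\{k\}}$, and is invariant under $S$, $T$ and multiplication by unit constants. Let $\mathcal P$ and $\mathcal P_k$ be the sets of patterns outside $\Sigma$ that lie in $V_A$ and $V_{A\cup\{k\}}$, respectively. On $\bigcup_{k\in J}\mathcal P_k$, take the equivalence relation generated by two moves:

- $v\sim v'$ if a continuous path in some $\mathcal P_k$, $k\in J$, joins them;
- $v\sim Tv$ if both belong to $\mathcal P$.

**Assumption 2.** $|B\cup(B+1)|\le n-1$.

**Theorem 3.** *Under Assumption 2, there is an equivalence class $\mathcal E$ such that $\mathcal E\cap\mathcal P\neq\emptyset$, $S\mathcal E=\mathcal E$, and for each $k\in J$ the $k$th tone lies in the closure of $\mathcal E\cap\mathcal P_k$.*

Given $f$ as in Assumption 1, we apply this with
$$A=\{j:[(j-1)\delta,(j+2)\delta]\subset O\},\qquad J=\{k:(k\delta,(k+1)\delta)\cap O\ne\emptyset\}.$$
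The set $O$ contains finitely many disjoint closed arcs of total length greater than $\pi$, so Assumption 2 holds for all large primes. We fix such a prime, a class $\mathcal E$, a pattern $u\in\mathcal E\cap\mathcal P$, and points $\alpha_k\in(k\delta,(k+1)\delta)\cap O$ for $k\in J$. Then
$$K=\bigcup_{j\in A}[(j-1)\delta,(j+2)\delta]\cup\{\alpha_k:k\in J\}$$
is a compact subset of $O$.

## 4 A Renewal Model with a Prescribed Spectrum

The process is made of blocks. Within a block it starts from $u$, moves slowly through regular patterns until it is close to a pure frequency, stays there for a long time, and returns. Holding a random frequency is the usual device of random frequency modulation. The additional step is a correction that removes all power outside $O$ while preserving modulus one.

### 4.1 Blocks and their correction

The *spectrum* of a bounded sequence $x$ is the support of the distribution $\sum_tx_te^{-\mathrm it\omega}$ on $\Pi$. Having spectrum in a given closed set is preserved under bounded pointwise limits. We write $\langle t\rangle=1+|t|$, and time intervals consist of integers.

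Let $C_0\ge1$ and $0<\varepsilon<1$. A *block* has a length $N$, an integer cap $\gamma\in[1/\varepsilon,N/2]$, and a phase $\xi$ with $|\xi|=1$. It consists of a nonempty set $\Delta\subset[0,N)$ and sequences $x,r,\rho^0,\dots,\rho^{N-1}$ on $\mathbb Z$. With $\beta_s=\min(\gamma,s+1,N-s)$, we require the following.

- **(B1)** $|x_t|=1$ for all $t$, $x_t=u_t$ for $t<\gamma$, and $x_t=\xi u_{t-N}$ for $t\ge N-\gamma$.
- **(B2)** $|r_t|\le\varepsilon\gamma^{-2}\langle\operatorname{dist}(t,\Delta)\rangle^{-10}$.
- **(B3)** $|\rho^s_t|\le C_0\beta_s\langle t-s\rangle^{-10}$ and $|\operatorname{Re}(\bar x_t\rho^s_t)-1_{\{t=s\}}|\le\varepsilon\langle t-s\rangle^{-10}$.

The block is *carried by* a compact set $K^*\supset K$ if $x-r$ and all the $\rho^s$ have spectrum in $K^*$. Thus $r$ is the unwanted part of $x$, and $\rho^s$ adjusts the modulus at time $s$.

A *configuration* is a sequence of blocks placed on consecutive intervals $I_j=[t_j,t_{j+1})$, $j\in\mathbb Z$, together with unit numbers $\eta_j$ satisfying $\eta_{j+1}=\eta_j\xi_j$. Translate the data of block $j$ by $t_j$ and multiply its sequences by $\eta_j$. This defines $x^j$, $r^j$ and $\Delta_j$, as well as $\rho^s$ and $\beta_s$ for every $s\in\mathbb Z$. Put $X_t=x^j_t$ for $t\in I_j$.

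**Theorem 4.** *For every $C_0$ there are $\varepsilon$ and $C$ with the following property. One can assign to each configuration a sequence $Z$ with $|Z_t|=1$, measurably and commuting with time shifts and rotations, so that:*

*(a) if all blocks are carried by $K^*$, then $Z$ has spectrum in $K^*$;*

*(b) $|Z_t-X_t|\le C\beta_t\langle\operatorname{dist}(t,\bigcup_j\Delta_j)\rangle^{-4}$;*

*(c) if two configurations share a run of consecutive blocks covering an interval $I$, with the same positions and the same $\eta_j$, then $|Z_t-Z'_t|\le C\langle\operatorname{dist}(t,I^c)\rangle^{-3}$.*

### 4.2 Random configurations

A *type* is a measurable family of blocks of one length, indexed by a frequency $\alpha$ and the phase $\xi$, together with a probability law for $\alpha$. A *design* is a finite or countable list of types, with lengths $N_i$ and weights $a_i>0$, such that $m=\sum_ia_iN_i<\infty$. Put $a=\sum_ia_i$.

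Independently for each $j$, draw a type with probabilities $a_i/a$, a frequency from the law of that type, and an independent uniform $\eta_j$ on the unit circle. Set $\xi_j=\eta_{j+1}/\eta_j$. We write $\mathbb E^0$ for expectation when $t_0=0$. The stationary version of this renewal sequence gives, through Theorem 4, a rotation invariant circular process. By the renewal cycle formula,
$$m\,c_k=a\,\mathbb E^0\sum_{s\in I_0}Z_{s+k}\bar Z_s.\tag{1}$$
Theorem 1 is proved by adding types one at a time. Each new type supplies at least half of the spectral mass that is still missing.

## 5 Conclusion

A lower semicontinuous spectral density is attained by a mixing circular process whenever it is positive on more than half of the frequencies, and the fraction one half is optimal. In particular, circular time series can reproduce the autocorrelations of all ARMA and fractional ARMA models exactly.

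The result is an existence theorem. The process is mixing in the ergodic-theoretic sense, and we claim neither a Markov property nor a mixing rate. We do not know whether Assumption 1(a) can be weakened to measurability. We also do not know whether Theorem 2 extends to every set of measure at most $\pi$.

## A Appendix

We prove Theorems 3 and 4 first, and then Theorems 1 and 2. Products of sequences are taken entrywise.

**Lemma 1.** *The set $\Sigma$ is finite up to multiplication by unit constants.*

**Proof.** We use two known facts. A nonzero function $v$ on $\mathbb Z_p$ satisfies $|\operatorname{supp}v|+|\operatorname{supp}\hat v|\ge p+1$ (Tao, 2005; Haagerup, 2008, Proposition 3.3). A bounded algebraic subset of a complex affine space is finite (Rudin, 1980, Theorem 14.3.1).

The maps $S$ and $T$ have order $p$ and commute up to a constant. It therefore suffices to count the nonregular patterns in $V_D$, where $D=A\cup\{k\}$. If $B=\emptyset$ there are none, so assume $B\ne\emptyset$.

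If $v$ is not regular, some nonzero real vector $\lambda$ satisfies $\sum_t\lambda_t\operatorname{Re}(\bar v_tw_t)=0$ for all $w\in V_A$. This means $\lambda v\in V_B$. Hence $z=\lambda\bar v$ is a nonzero element of $V_{-B}$ with $v^2z\in V_B$. After normalizing $v_0=1$, the pair $(v,\bar v)$ lies in
$$\mathcal A=\{(v,v')\in V_D\times V_{-D}:\ v_0=1,\ vv'=1,\ v^2z\in V_B\text{ for some }0\ne z\in V_{-B}\}.$$
The last condition is the vanishing of certain minors, so $\mathcal A$ is a complex algebraic set.

A nonzero element of $V_{\pm D}$ has at least $|B|$ nonzero entries, whereas a nonzero element of $V_{\pm B}$ has at most $|B|-1$ zeros. Their supports therefore meet. By compactness there is $c>0$ such that $\|v^2z\|\ge c\|v\|^2\|z\|$ in the maximum norm, for all $v\in V_{\pm D}$ and $z\in V_{\pm B}$ and all choices of sign. For $(v,v')\in\mathcal A$ and a corresponding $z$,
$$\|z\|=\|v'^2(v^2z)\|\ge c^2\|v'\|^2\|v\|^2\|z\|.$$
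Since $\|v\|,\|v'\|\ge1$, the set $\mathcal A$ is bounded, and hence finite. $\square$

**Proof of Theorem 3.** All cohomology has coefficients in $\mathbb F_p$.

*Step 1: a relation among the tones.* Patterns modulo unit constants form a flat torus $Q$ of dimension $2n$. The shift is an orientation-preserving isometry of $Q$ of order $p$, and its fixed points are the tones. By Lemma 1, $\Sigma$ is a finite subset of $Q$. Thus $M=(Q\setminus\Sigma)/\mathbb Z_p$ is an oriented manifold. It is the quotient of the patterns outside $\Sigma$ by the free action $v\mapsto cS^lv$ of $U(1)\times\mathbb Z_p$.

This action multiplies $\hat v_j$ by $ce^{\mathrm ijl\delta}$. Hence $\hat v_j$ is a section of a complex line bundle on $M$ with Euler class $h+jg$, where $h,g\in H^2(M)$ correspond to the characters $c$ and $e^{\mathrm il\delta}$. Let $y\in H^1(M)$ be the class of the covering $Q\setminus\Sigma\to M$.

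Remove open balls of a common small radius around the points of $\Sigma$. What remains of $M$ is a compact oriented manifold. Its boundary consists of one lens space $\Lambda_k=S^{2n-1}/\mathbb Z_p$ for each tone, and of spheres on which $y$ vanishes. The classes $g^d$ and $yg^d$, $0\le d\le n-1$, form a basis of $H^*(\Lambda_k)$ (Hatcher, 2002, Example 3.41). Since $\hat v_k$ has no zero on $\Lambda_k$, we have $h=-kg$ there.

For $b\in H^{2d}(M)$ with $d\le n-1$, define $b(k)\in\mathbb F_p$ by $b|_{\Lambda_k}=b(k)g^d$. This number does not depend on the radius. The map $T$ is a translation of $Q$ commuting with $S$. It preserves $y$, $g$ and the orientation, and maps $\Lambda_k$ to $\Lambda_{k-1}$. Therefore $(T^*b)(k)=b(k-1)$, and $yg^{n-1}$ has the same nonzero value on the fundamental class of every $\Lambda_k$.

Any class in $H^{2n-1}(M)$ evaluates to zero on the whole boundary. Applying this to $y\,b\,h^ig^{n-1-d-i}$ gives
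$$\sum_{k\in\mathbb F_p}b(k)k^i=0\qquad(0\le i\le n-1-d).$$
The sum $\sum_kk^l$ vanishes for $0\le l<p-1$ and is nonzero for $l=p-1$. It follows that
$$k\mapsto b(k)\text{ is given by a polynomial of degree at most }n+d.\tag{2}$$

*Step 2: localized Euler classes.* For $D\subset\mathbb Z_p$, let $M_D\subset M$ be the zero set of the section $(\hat v_j)_{j\in D}$. Let $\mathcal C$ be open and closed in $M_D$, and choose an open $U\subset M$ with $U\cap M_D=\mathcal C$. The section pulls the Thom class back to $H^{2|D|}(U,U\setminus\mathcal C)\cong H^{2|D|}(M,M\setminus\mathcal C)$. Let $\operatorname{eu}(D,\mathcal C)$ be its image in $H^{2|D|}(M)$.

This class is additive in $\mathcal C$ and vanishes on $M\setminus\mathcal C$. For $\mathcal C=M_D$ it is the Euler class $\prod_{j\in D}(h+jg)$. Thom classes are multiplicative and natural (Milnor and Stasheff, 1974, §§9–10). Hence, for $D\subset D'$,
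$$\operatorname{eu}(D',\mathcal C\cap M_{D'})=\operatorname{eu}(D,\mathcal C)\prod_{j\in D'\setminus D}(h+jg),\tag{3}$$
$$T^*\operatorname{eu}(D,\mathcal C)=\operatorname{eu}(D+1,T^{-1}\mathcal C).\tag{4}$$

The patterns lying over $M_D$ form a semialgebraic set. It has finitely many connected components, each path connected (Bochnak, Coste and Roy, 1998, §§2.4–2.5). Equivalence classes are invariant under unit constants and are permuted by $S$, so their images in $M$ are equal or disjoint. Let $\mathcal F$ be one of these finitely many images. If $D\supset B\setminus\{k\}$ for some $k\in J$, then $\mathcal F\cap M_D$ is open and closed in $M_D$. If also $|D|\le n-1$, put
$$b_D=\operatorname{eu}(D,\mathcal F\cap M_D),\qquad P_D(x)=\prod_{j\in D}(j-x).$$

*Step 3: a constant attached to each class.* For $k\in B$, the space $\Lambda_k$ misses $M_B$, so $b_B(k)=0$. By (2), $b_B(k)=R(k)P_B(k)$ for a polynomial $R$ of degree at most $n$. By (3), $b_D(k)=R(k)P_D(k)$ whenever $D\supset B$ and $|D|\le n-1$.

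Take $D=(B-1)\cup B$, so that $D+1=B\cup(B+1)$. Both sets have at most $n-1$ elements by Assumption 2. The second move gives $T^{-1}(\mathcal F\cap M_D)=\mathcal F\cap M_{D+1}$. By (4),
$$R(k-1)P_D(k-1)=R(k)P_{D+1}(k).$$
Now $P_D(k-1)=P_{D+1}(k)$, and this is nonzero for at least $n+2$ values of $k$. Hence $R(x)=R(x-1)$ identically. Since $\deg R<p$, the polynomial $R$ is constant.

By additivity, the constants belonging to the different images $\mathcal F$ sum to $1$. Choose $\mathcal F$ with $R\neq0$, and let $\mathcal E$ be a class with image $\mathcal F$.

*Step 4: the class approaches every tone.* Let $k\in J$ and $D=B\setminus\{k\}$. We claim that $b_D(k)=RP_D(k)$. For $k\in A$ this was shown in Step 3. For $k\in B$, (3) gives $b_D(l)(k-l)=RP_B(l)$, so $b_D(l)=RP_D(l)$ for all $l\neq k$. By (2), both sides are polynomials of degree at most $p-2$, so they also agree at $l=k$.

Thus $b_D(k)\ne0$, and $\mathcal F\cap M_D$ meets $\Lambda_k$ for every small radius. The $k$th tone therefore lies in the closure of $\mathcal E\cap\mathcal P_k$.

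*Step 5: shift invariance.* Fix $k\in A$. Some component $\mathcal C$ of $\mathcal F\cap M_B$ has $\operatorname{eu}(B,\mathcal C)(k)\ne0$. Restricting to $\Lambda_k$ shows that $y\operatorname{eu}(B,\mathcal C)\ne0$.

Suppose that the preimage of $\mathcal C$ in $Q$ is disconnected. As $p$ is prime, it has $p$ components, permuted freely by $S$. For each component, take the points of $Q\setminus\Sigma$ strictly nearer to it than to the others. These disjoint open sets trivialize the covering over a neighbourhood of $\mathcal C$, so $y$ vanishes on that neighbourhood. Since $\operatorname{eu}(B,\mathcal C)$ vanishes on $M\setminus\mathcal C$, the product is zero, a contradiction.

The preimage is therefore connected. It meets $\mathcal E$, so the patterns over $\mathcal C$ form a nonempty shift-invariant subset of $\mathcal E\cap\mathcal P$. Hence $S\mathcal E=\mathcal E$. $\square$

**Lemma 2.** *There is $C_0$ such that the following holds for every $\varepsilon\in(0,1)$. Let $F\subset O\setminus\delta\mathbb Z$ be compact, let $K^*$ be a compact neighbourhood of $K\cup F$, and let $v^k\in\mathcal E\cap\mathcal P_k$ for $k\in J$. Then there are integers $\gamma$ and $L$ such that, for all $\ell\ge1$, $\alpha\in F$ and $|\xi|=1$, there is a block carried by $K^*$ with cap $\gamma$, phase $\xi$,*
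$$N=4L+\ell,\qquad\Delta=[L,2L)\cup[2L+\ell,3L+\ell).$$
*It depends measurably on $(\alpha,\xi)$. If $\alpha=k\delta+\theta$ with $0<\theta<\delta$, then on the holding interval $[2L,2L+\ell)$ the sequence $x_t$ is a constant multiple of $e^{\mathrm i\theta t}v^k_t$.*

**Proof.** *Step 1: routes.* A *state* is a triple $(\theta,v,w)$ consisting of a real number, a pattern, and $p$-periodic sequences $w^s$, $s\in\mathbb Z_p$. We require that $\operatorname{Re}(\bar v_tw^s_t)=1_{\{t\equiv s\}}$, and that each $(e^{\mathrm i\theta t}w^s_t)_t$ has spectrum in $\delta A+[0,\delta]$. The *signal* of the state is $(e^{\mathrm i\theta t}v_t)_t$. A *route* is a continuous path of states.

The substitution $(\theta,v,w)\mapsto(\theta+\delta,Tv,Tw)$ preserves states and signals. If two states have the same signal, a power of this substitution makes their $\theta$ and $v$ agree, and linear interpolation of $w$ then joins them. Routes can therefore be concatenated whenever their end signals match.

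For regular $v$, let $w(v)$ be the solution in $V_A$ of least Euclidean norm. It is continuous in $v$, and $(\theta,v,w(v))$ is a state for $0\le\theta\le\delta$. This gives two kinds of route.

- Vary $\theta\in[0,\delta]$ with $v\in\mathcal P$ fixed. The signals have spectrum in $K$. With $Tv$ in place of $v$, this joins the signal $Tv$ to the signal $v$, and so realizes the second move.
- Follow a path in $\mathcal P_k$ with $\theta$ fixed. The signals have spectrum in $K\cup\{k\delta+\theta\}$, which is $K$ when $\theta=\alpha_k-k\delta$.

Since $\mathcal P_k\cap\mathcal P_l=\mathcal P$ for $k\ne l$, a chain of moves changes from one $\mathcal P_k$ to another only inside $\mathcal P$, where $\theta$ can be adjusted. Hence any two members of $\mathcal E\cap\mathcal P$ are joined by a route whose signals have spectrum in $K$. By Theorem 3, this applies to all shifts of $u$.

For the same reason, a path in $\mathcal P_k$ joins $\mathcal E\cap\mathcal P$ to $v^k$. Run it with $\theta=\alpha-k\delta$. We obtain routes from $u$ to $(e^{\mathrm i\theta t}v^k_t)_t$ and back to any shift of $u$, whose signals have spectrum in $K\cup F$. End each return route by rotating $v$ and $w$ through an angle in $[0,2\pi)$, to be chosen below. All these routes form an equicontinuous family with bounded $w$. Let $\gamma\ge1/\varepsilon$ be an integer bounding all entries of $w$.

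*Step 2: the block.* Let $L\ge\gamma$. The state $(\theta(t),v(t),w(t))$ at time $t$ is $(0,u,w(u))$ for $t\le L$. It follows the outward route during $[L,2L]$ and the return route to $S^{-N}u$ during $[2L+\ell,3L+\ell]$, with time rescaled linearly. At other times it rests. For $t\le L$ and $t\ge N-L$, the entries of $w(t)$ are bounded by a constant $C_1\ge1$ depending only on $u$ and $A$.

Fix a real, rapidly decreasing sequence $\psi$ with spectrum in $[-\delta,\delta]$, with $\psi_0=1$ and $\psi_{lp}=0$ for $l\ne0$. It can be obtained by multiplying $\sin(\pi t/p)/(\pi t/p)$ by a real Schwartz function that equals $1$ at $0$ and has Fourier support in $[-\delta/2,\delta/2]$. Put $C_0=1+C_1\sup_t\langle t\rangle^{11}|\psi_t|$. Let $\varphi_0=0$ and $\varphi_{t+1}-\varphi_t=\theta(t)$, and define
$$x_t=e^{\mathrm i\varphi_t}v_t(t),\qquad\tilde\rho^s_t=e^{\mathrm i\varphi_t}\psi_{t-s}w^s_t(t).$$
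Choose the final rotation, which does not affect $\varphi$, so that (B1) holds.

We have $\operatorname{Re}(\bar x_t\tilde\rho^s_t)=1_{\{t=s\}}$. For $L<t<N-L$ we have $|w^s_t(t)|\le\gamma=\beta_t\le\beta_s\langle t-s\rangle$. Thus, for all $t$,
$$|\tilde\rho^s_t|\le(C_0-1)\beta_s\langle t-s\rangle^{-10}.$$

Let $\chi$ be a sequence whose Fourier transform is smooth, supported in $K^*$, and equal to $1$ near $K\cup F$. Put $r=x-\chi*x$ and $\rho^s=\chi*\tilde\rho^s$. Then $x-r$ and $\rho^s$ have spectrum in $K^*$.

*Step 3: estimates.* Let $\kappa$ bound the change of $\theta$, and of each entry of $v$ and $w$, in one time step. By equicontinuity, we may let $\kappa\to0$ as $L\to\infty$, uniformly in $\ell,\alpha,\xi$. Freeze the state at time $t$ by setting
$$x^{[t]}_{t'}=e^{\mathrm i\varphi_t+\mathrm i(t'-t)\theta(t)}v_{t'}(t).$$
This sequence has spectrum in $K\cup F$, so convolution with $\chi$ leaves it unchanged. Hence
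$$r_t=\sum_j\chi_j\big(x^{[t]}_{t-j}-x_{t-j}\big).$$
The difference has modulus at most $\kappa\langle j\rangle^2$, and it vanishes when $|j|<\operatorname{dist}(t,\Delta)$. Similarly, the frozen version of $\tilde\rho^s$ has spectrum in $\delta A+[-\delta,2\delta]\subset K$, and at time $t-j$ it differs from $\tilde\rho^s$ by at most $\gamma\kappa\langle j\rangle^2|\psi_{t-j-s}|$. Since $\chi$ and $\psi$ decrease rapidly,
$$|r_t|\le C'\kappa\langle\operatorname{dist}(t,\Delta)\rangle^{-10},\qquad|\rho^s_t-\tilde\rho^s_t|\le C'\gamma\kappa\langle t-s\rangle^{-10},$$
where $C'$ depends only on $\chi$ and $\psi$. Taking $L$ so large that $C'\kappa\le\varepsilon\gamma^{-2}$ gives (B2) and (B3). $\square$

**Proof of Theorem 4.** Constants $C$ depend only on $C_0$. Call $d$ a *gauge* if $d_t\ge1$ and $|d_{t+1}-d_t|\le1$. A gauge satisfies $d_s\le d_t\langle t-s\rangle$, and $\beta$ is a gauge.

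*Step 1: removing the unwanted frequencies.* Put $Y=X-\sum_jr^j$. On either side of $t$, the distances from $t$ to the sets $\Delta_j$ of the other blocks are distinct integers, each at least $\beta_t$. Hence (B2) gives
$$|Y_t-X_t|\le2\varepsilon\beta_t^{-2}.\tag{5}$$
Let $\Xi_{ts}=\operatorname{Re}(\bar Y_t\rho^s_t)-1_{\{t=s\}}$. If $s\in I_j$ and $X_t\ne x^j_t$, then $|t-s|\ge\max(1/\varepsilon,\beta_s)$ by (B1). Writing $Y=x^j+(X-x^j)+(Y-X)$ and using (B3) and (5), we obtain
$$|\Xi_{ts}|\le C\varepsilon\langle t-s\rangle^{-8}.\tag{6}$$

*Step 2: restoring the modulus.* Let $\mathcal B$ be the set of real sequences $\lambda$ with $|\lambda_t|\le\sqrt\varepsilon\,\beta_t^{-2}$. For $\lambda\in\mathcal B$, put $\mathcal R\lambda=\sum_s\lambda_s\rho^s$. By (B3), $|(\mathcal R\lambda)_t|\le C\sqrt\varepsilon\,\beta_t^{-1}$. Define
$$\Phi(\lambda)=\lambda-\tfrac12\big(|Y+\mathcal R\lambda|^2-1\big)=\tfrac12(1-|Y|^2)-\Xi\lambda-\tfrac12|\mathcal R\lambda|^2.$$
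By (5), (6) and (B3), for $\lambda,\lambda^*\in\mathcal B$,
$$|\Phi(\lambda)_t|\le C_2\varepsilon\beta_t^{-2},\qquad|\Phi(\lambda)_t-\Phi(\lambda^*)_t|\le C_2\sqrt\varepsilon\sum_s\langle t-s\rangle^{-8}|\lambda_s-\lambda^*_s|,\tag{7}$$
where $C_2$ depends only on $C_0$. Fix $\varepsilon$ so that $C_2\sqrt\varepsilon\sum_j\langle j\rangle^{-4}\le\frac12$. Then $\Phi$ is a contraction of $\mathcal B$ in the supremum norm. Let $\lambda$ be its fixed point and put $Z=Y+\mathcal R\lambda$. Then $|Z_t|=1$. Since $\lambda$ is the limit of the iterates starting from $0$, the assignment is measurable and commutes with shifts and rotations.

*Step 3: the spectrum.* By (B1), $Y$ is the bounded pointwise limit, as $l\to\infty$, of
$$\sum_{|j|\le l}(x^j-r^j)-\sum_{-l<j\le l}\eta_jS^{-t_j}u.$$
Likewise, $\mathcal R\lambda$ is the bounded pointwise limit of its partial sums. If all blocks are carried by $K^*$, every term has spectrum in $K^*$. This proves (a).

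*Step 4: locality.* Let $d$ be a gauge, let $\lambda^*\in\mathcal B$, and suppose that $Z^*=Y+\mathcal R\lambda^*$ satisfies $\big||Z^*_t|-1\big|\le Cd_t^{-4}$. By (7),
$$|\lambda_t-\lambda^*_t|\le Cd_t^{-4}+C_2\sqrt\varepsilon\sum_s\langle t-s\rangle^{-8}|\lambda_s-\lambda_s^*|.$$
The kernel on the right maps $d^{-4}$ to at most $\frac12d^{-4}$, and has norm at most $\frac12$ on bounded sequences. Iterating gives $|\lambda_t-\lambda^*_t|\le Cd_t^{-4}$. By (B3),
$$|Z_t-Z^*_t|\le C\beta_td_t^{-4}.\tag{8}$$

For (b), take $\lambda^*=0$ and $d_t=\langle\operatorname{dist}(t,\bigcup_j\Delta_j)\rangle$. Here $|Y_t-X_t|\le Cd_t^{-9}$ by (B2), so (8) applies and gives the claim.

For (c), take $d_t=\langle\operatorname{dist}(t,I^c)\rangle$ and $\lambda^*=\lambda'1_I$, where $\lambda'$ is the fixed point of the second configuration. For $t\in I$, the numbers $Z^*_t$ and $Z'_t$ differ only by terms $r^j_t$ and $\lambda'_s\rho'^s_t$ from blocks outside $I$, in either configuration. Hence $|Z^*_t-Z'_t|\le Cd_t^{-9}$. This also holds outside $I$, where $d_t=1$. Since $\beta_t\le d_t$ on $I$, (8) gives (c) there. Outside $I$, (c) is trivial. $\square$

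From now on, $C_0$ is the constant of Lemma 2 and $\varepsilon$ is the corresponding constant of Theorem 4. Put $W_j(\omega)=\sum_{t\in I_j}Z_te^{-\mathrm it\omega}$.

**Lemma 3.** *The process of a finite design has a continuous spectral density. Let $G$ be $m$ times this density. Then*
$$2\pi G=a\sum_{j\in\mathbb Z}\mathbb E^0(W_j\overline{W_0}),\qquad|\mathbb E^0(W_j\overline{W_0})|\le Cj^{-2}\,\mathbb E^0|W_0|\quad(|j|\ge2),\tag{9}$$
*where $C$ does not depend on the design. If all blocks are carried by $K^*$, then $G$ vanishes outside $K^*$.*

**Proof.** Let $j\ge2$ and $i=\lfloor j/2\rfloor$; negative $j$ is symmetric. Replace $\eta_l$ by $-\eta_l$ for all $l>i$, and denote the resulting objects by primes. This preserves the law and the positions of the blocks. The new configuration agrees with the old one before block $i$, and with its negative after block $i$. By Theorem 4(c),
$$\sum_{s\in I_0}|Z'_s-Z_s|+\sum_{t\in I_j}|Z'_t+Z_t|\le Cj^{-2}.$$
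The inequality in (9) now follows from $\mathbb E^0|W'_j|=\mathbb E^0|W_0|$ and
$$2\,\mathbb E^0(W_j\overline{W_0})=\mathbb E^0\big[(W_j+W'_j)\overline{W_0}+W'_j(\overline{W'_0}-\overline{W_0})\big].$$

The same argument gives $|\mathbb E^0(Z_t\bar Z_s\mid\text{all types})|\le Cj^{-2}$ for $s\in I_0$ and $t\in I_j$. The block lengths are bounded, so (1) is absolutely summable in $k$ and its Fourier series may be grouped by blocks. This proves continuity and the identity in (9).

Finally, by Theorem 4(a), any filter whose transfer function is smooth and supported outside $K^*$ annihilates $Z$. Its output has variance zero, so $G=0$ outside $K^*$. $\square$

For the empty design we put $G=0$ and $m=0$.

**Lemma 4.** *Start from a finite or empty design with function $G$. Let $\phi_0\ge0$ be continuous and not identically zero, with compact support $F\subset O\setminus\delta\mathbb Z$. Add the type given by Lemma 2, with frequency density $\phi_0/\int\phi_0$ and weight $N^{-1}\int\phi_0$. Then $m$ increases by $\int\phi_0$. As $\ell\to\infty$, the function of the enlarged design converges uniformly to $G+\phi$, where*
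$$\phi(j\delta+\theta)=\sum_{k\in J}|\hat v^k_j|^2\phi_0(k\delta+\theta)\qquad(0\le\theta<\delta).$$

**Proof.** The statement about $m$ is immediate. All estimates below are uniform in $\omega$, and their constants do not depend on $\ell$.

For a block of the new type, let $H_j$ be the sum of $X_te^{-\mathrm it\omega}$ over its holding interval. For other blocks let $H_j=0$. Put $R_j=W_j-H_j$. The old lengths, $L$ and $\gamma$ are fixed, so Theorem 4(b) gives $|R_j|\le C$.

Let $D_\ell(x)=\sum_{t=0}^{\ell-1}e^{-\mathrm itx}$, and recall that $\int|D_\ell|=O(\log\ell)$. For a new block with $\alpha=k\delta+\theta$, the sum $H_0$ is a linear combination of the $p$ functions $D_\ell(\omega-j\delta-\theta)$, with coefficients of modulus $|\hat v^k_j|$. The frequency density is bounded and the new weight is $O(1/\ell)$. Therefore
$$\mathbb E^0|H_0|=O(\log\ell),\qquad a\,\mathbb E^0|H_0|=O(\ell^{-1}\log\ell).\tag{10}$$
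In each cross term of $|H_0|^2$ the two arguments are at least $\delta$ apart, so one of the two kernels is bounded. Hence
$$a\,\mathbb E^0|H_0|^2=\frac1N\int_\Pi|D_\ell(\omega-x)|^2\phi(x)\,dx+O(\ell^{-1}\log\ell).$$
The function $\phi$ is continuous, because $\phi_0$ vanishes near $\delta\mathbb Z$. By Fejér's theorem, the right side tends uniformly to $2\pi\phi(\omega)$.

Fix $j$. By (10), the terms $a\,\mathbb E^0(H_j\bar R_0)$ and $a\,\mathbb E^0(R_j\bar H_0)$ tend to zero. For $j\ne0$, the variables $|H_j|$ and $|H_0|$ are independent, so $a\,\mathbb E^0|H_jH_0|\to0$ as well.

It remains to treat $a\,\mathbb E^0(R_j\bar R_0)$. If the old design is empty, then $a\to0$ and this term tends to zero. Otherwise the probability of the new type tends to zero. For each fixed $l>|j|$, the old and new configurations can then be coupled to share blocks $-l,\dots,l$ with probability tending to one. On that event, Theorem 4(c) shows that $R_0$ and $R_j$ are within $C(l-|j|)^{-2}$ of the old $W_0$ and $W_j$. Letting $\ell\to\infty$ and then $l\to\infty$, we see that $a\,\mathbb E^0(R_j\bar R_0)$ tends to the $j$th term of the old series (9).

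Since $a\,\mathbb E^0|W_0|$ stays bounded, the inequality in (9) allows us to sum these limits over $j$. $\square$

**Proof of Theorem 1.** *Step 1: choosing the types.* Starting from the empty design, we construct increasing finite designs with functions $G_\nu$ and masses $m_\nu=\int G_\nu$. At each stage, all blocks are carried by a compact subset of $O$, and $G_\nu<f$ on $O$.

Suppose stage $\nu$ is complete. The function $f-G_\nu$ is lower semicontinuous, positive on $O$ and zero elsewhere, and it has integral $1-m_\nu$. Hence there is a continuous $\phi_0\ge0$, with compact support $F\subset O\setminus\delta\mathbb Z$, such that
$$\phi_0<f-G_\nu\text{ on }O,\qquad\int\phi_0\ge\tfrac12(1-m_\nu).$$
Let $K^*\subset O$ be a compact neighbourhood of $K\cup F$ that also carries the earlier blocks. By lower semicontinuity, $f-G_\nu-\phi_0\ge3c$ on $K^*$ for some $c>0$.

By Theorem 3, we can choose each $v^k\in\mathcal E\cap\mathcal P_k$ so close to the $k$th tone that the function $\phi$ of Lemma 4 satisfies $|\phi-\phi_0|\le c$. Apply Lemma 2 to obtain $\gamma$ and $L$. By Lemma 4, we can then choose $\ell$ so large that $|G_{\nu+1}-G_\nu-\phi|\le c$. We also require $N=4L+\ell$ to be a prime not used before.

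Now $G_{\nu+1}<f$ on $K^*$, and $G_{\nu+1}=0$ outside $K^*$ by Lemma 3. Moreover, $1-m_{\nu+1}\le\frac12(1-m_\nu)$. The induction continues, and
$$\|f-G_\nu\|_{L^1}=1-m_\nu\longrightarrow0.\tag{11}$$

*Step 2: the limiting process.* Take the design consisting of all the types. It has $m=1$, so it defines a rotation invariant circular process. Let $c_k$ be its autocorrelations. At stage $\nu$, formula (1) reads
$$\int_\Pi e^{\mathrm ik\omega}G_\nu(\omega)\,d\omega=\sum_{i\le\nu}a_i\,\mathbb E^0_\nu\Big(\sum_{s\in I_0}Z_{s+k}\bar Z_s\ \Big|\ \text{block }0\text{ has type }i\Big).$$
The law of the type converges in total variation to that of the full design. By coupling and Theorem 4(c), each conditional expectation converges to its value for the full design. The $i$th term is bounded by $a_iN_i$, and these bounds are summable. The right side therefore tends to $c_k$. By (11), the left side tends to $\int e^{\mathrm ik\omega}f(\omega)\,d\omega$. Thus the spectral density is $f$.

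*Step 3: mixing.* The type of the current block and the time since its start form a stationary Markov chain on a countable set. It is irreducible and positive recurrent, and it is aperiodic because $N_1$ and $N_2$ are coprime. Hence it is mixing.

Adjoin an independent i.i.d. sequence of random marks, and read the frequency and $\eta_j$ of block $j$ from the mark at time $t_j$. The joint process is mixing, as a product of mixing processes. The sequence $Z$ is a measurable function of it that commutes with the shift, so $Z$ is mixing. Taking $\Theta_t=\arg Z_t$ completes the proof. $\square$

**Proof of Theorem 2.** Suppose that such a process exists. Then $\{Z_{qt}\}$ is mixing and has a spectral density vanishing outside $I$, so we may assume $q=1$. Any filter with a smooth transfer function supported outside $I$ has output of variance zero. Using countably many such filters, we see that almost every path has spectrum in $I$.

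Lift $I$ to an interval in $\mathbb R$. Let $\varphi$ be a Schwartz function whose Fourier transform equals $1$ near this interval and is supported in a slightly larger one. Then $F(x)=\sum_tZ_t\varphi(x-t)$ is bounded, has Fourier support in $I$, and satisfies $F(t)=Z_t$ on $\mathbb Z$.

The bounded function $|F|^2-1$ has Fourier support in $[-\pi,\pi]$ and vanishes on $\mathbb Z$. By Poisson summation, the $2\pi$-periodization of its Fourier transform is zero, so that transform is supported at $\pm\pi$. Consequently,
$$|F(x)|^2-1=c\sin\pi x$$
for a real random variable $c$. Shifting the path by one step replaces $c$ by $-c$. Mixing implies that $S^2$ is ergodic, so $c$ is almost surely constant. Stationarity then gives $c=0$.

By the Paley–Wiener–Schwartz theorem, $F$ extends to an entire function of exponential type. The identity $F(z)\overline{F(\bar z)}=1$ shows that it has no zeros. By Hadamard's factorization theorem, $F(x)=F(0)e^{\mathrm ibx}$, and $b$ is real because $F$ is bounded on $\mathbb R$. The variable $e^{\mathrm ib}=Z_1\bar Z_0$ is shift invariant, and hence constant. Thus $|c_k|=1$ for all $k$, which contradicts the Riemann–Lebesgue lemma. $\square$
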